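\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\def\paradot#1{\paragraph{#1.}}
\def\SetN{\mathbb{N}}
\def\SetZ{\mathbb{Z}}
\def\ph{\varphi}
\def\eps{\varepsilon}
\def\A{\mathcal{A}}
\def\Nat{\mathit{Nat}}
\def\Real{\mathit{Real}}
\def\cont{2^{\aleph_0}}
\def\bv#1{[\![#1]\!]}

\begin{document}

\title{\bf Chance, Symmetry, and the Continuum\\
for Probabilities on Higher-Order Sentences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probability can enter higher-order logic as a chance law described inside
a theory, or as degrees of belief attached to sentences. We study when the
two can be combined so that the beliefs share the symmetries of a family
of trials. We work in higher-order arithmetic with choice. Priors and
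their extensions satisfy the Gaifman condition at all types, with numerals
as the instances for number quantifiers.
%
(i) For independent trials with a common chance law, indexed by a countably
infinite amenable group, every prior has an invariant extension that obeys
the law and vanishes only where the law and the prior force it to.
%
(ii) For a non-amenable group, an invariant extension with almost surely
distinct real outcomes exists only if the prior gives the continuum
hypothesis probability zero. Together with (i), this characterizes
amenability.
%
(iii) We characterize the priors that have an exchangeable extension with
almost surely distinct outcomes. For real outcomes, such a prior is certain
that $\cont>\aleph_\beta$ for every computable ordinal $\beta$ and, if it
is right about countable well-orderings, that $\cont\geq\aleph_{\omega_1}$.
%
(iv) The value $\aleph_{\omega_1}$ is attained, by a prior that has an
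exchangeable extension for every Borel chance law on the reals.
%
It is independent of ZFC whether an agent of this kind who knows all truths
of higher-order arithmetic can regard infinite sequences of fair coin
tosses as exchangeable trials.
\end{abstract}

\tableofcontents

\begin{quote}\it
``The problem of characterizing those theories [\ldots] which possess a
measure-model with strict equality, satisfying also the symmetry condition,
seems to be difficult.''
\par\hfill --- {\sl Haim Gaifman (1964)}
\end{quote}

%=====================================================================
\section{Introduction}

\paradot{Motivation}
Hutter, Lloyd, Ng, and Uther \cite{HLNU13} extended the theory of
probabilities on sentences \cite{Gai64,GS82} to higher-order logic. They
showed that the Gaifman condition and the absence of dogmatism are what an
agent needs to confirm universal hypotheses, and they constructed priors
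with both properties. Their further goal was to join these probabilities
{\em outside} sentences with the probabilistic models that higher-order
logic can express {\em inside} sentences \cite{NL09}.

The basic test for such a union is a repeated experiment. The theory says
that outcomes $c_1,c_2,\ldots$ are drawn independently from a law $P$. The
agent's beliefs should follow $P$, and they should be unchanged when the
trials are shifted in time or relabeled. In ordinary statistics the product
measure does both. An agent with beliefs about all sentences has a harder
task. With the axiom of choice its theory asserts that well-orderings and
non-measurable sets exist, and the Gaifman condition then makes the agent
supply terms that name them. It must hold beliefs about the outcomes in
these terms too, and the product measure does not determine those beliefs.

\paradot{Main aim}
This paper addresses the following question.
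\begin{quote}
Given a prior and a chance law, can the prior be extended to all sentences
about the outcomes so that it follows the chances, still learns, and
respects the symmetry of the trials?
\end{quote}
The answer depends on the symmetry. For shifts in time it is always yes.
For exchangeable real outcomes without ties, it depends on what the agent
believes about the size of the continuum.

\paradot{Summary of key concepts}
Section~\ref{sec:logic} fixes the logic. The background theory is
higher-order arithmetic with choice. A probability is {\em inductive} if it
is certain of this theory, is Gaifman, and takes the numerals as the
instances of number quantifiers. Section~\ref{sec:trials} adds constants for
the trials. Throughout, priors and their extensions are required to be
inductive. An extension is {\em tie-free} if it is certain that different
trials have different outcomes.

Section~\ref{sec:amenable} contains the positive answer. Let the trials be
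indexed by a countably infinite amenable group, such as $\SetZ$ or
$\SetZ^d$. Then for every prior and every chance law, on any type, there is
an invariant extension that obeys the law and is positive wherever the law
and the prior permit (Theorem~\ref{thm:amenable}).

Section~\ref{sec:nonamenable} shows that amenability is the exact limit of
this result. If a prior has a tie-free extension with real outcomes that is
invariant under a non-amenable index group, then it gives the continuum
hypothesis (CH) probability zero (Theorem~\ref{thm:nonamenable} and
Corollary~\ref{cor:amenability}).

Section~\ref{sec:exch} treats exchangeability. It determines which priors
have a tie-free exchangeable extension, and which sentences all such
extensions must reject (Theorem~\ref{thm:exch}). For real outcomes the prior
must be certain that $\cont>\aleph_\beta$ for all computable $\beta$. If it
is right about countable well-orderings, it must be certain that
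$\cont\geq\aleph_{\omega_1}$ (Corollary~\ref{cor:size}).
Section~\ref{sec:exist} attains this bound, even with a prescribed Borel
chance law (Theorem~\ref{thm:exist}), and derives the independence result
(Corollary~\ref{cor:indep}).

Section~\ref{sec:manual} illustrates the results. Section~\ref{sec:disc}
compares them with earlier work and says what remains open.

%=====================================================================
\section{Logic and Probabilities on Sentences}\label{sec:logic}

We use Church's simple theory of types with Henkin semantics, as in
\cite{HLNU13,And02}. Alphabets are countable. The type of individuals is
$\Nat$, and every alphabet contains $\underline0$ and $S$, hence the
numerals $\underline k$. We write $\Real$ for $\Nat\to o$, so a real is an
infinite binary sequence. Our metatheory is ZFC.

Let $\Gamma$ consist of the Peano axioms and, for each type $\alpha$, the
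axiom of choice
\[
  \exists e_{(\alpha\to o)\to\alpha}.\,\forall p.\,
  \big((\exists x.(p\;x))\to(p\;(e\;p))\big).
\]
Ordinary mathematics that needs only finitely many iterations of the power
set can be carried out in $\Gamma$. This includes elementary measure theory
and recursion along a given well-ordering. Finite sequences are coded as
relations, and countable ordinals as well-orderings of subsets of $\SetN$.

A {\em probability on sentences} is a non-negative function that is $1$ on
valid sentences and additive on pairs of sentences with no common model.

\begin{definition}[inductive probability]\label{def:ind}
A probability $\mu$ on sentences is {\em inductive} if
\begin{enumerate}\itemsep0mm
\item $\mu(\chi)=1$ for all $\chi\in\Gamma$;
\item for every sentence $\exists x.\ph$, we have
  $\mu(\exists x.\ph)=\sup\mu(\bigvee_{i=1}^n\ph\{x/t_i\})$, where the
  supremum is over finite sets of closed terms of the type of $x$;
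\item if $x$ has type $\Nat$, the same holds with the $t_i$ restricted to
  numerals.
\end{enumerate}
\end{definition}

Item 2 is the Gaifman condition. Item 3 is the property used for learning in
the limit in \cite[Corollary~64]{HLNU13}: a universal hypothesis of positive
probability is confirmed by its instances at
$\underline0,\underline1,\ldots$\;. We state it separately because choice
functions give rise to closed terms of type $\Nat$ other than numerals.

\begin{definition}[world]
A {\em world} is a complete consistent set of sentences $T\supseteq\Gamma$
such that, whenever $\exists x.\ph\in T$, some closed instance $\ph\{x/t\}$
is in $T$, with $t$ a numeral if $x$ has type $\Nat$.
\end{definition}

For example, let the alphabet contain a constant $\eps_\alpha$ of type
$(\alpha\to o)\to\alpha$ for each $\alpha$. Interpret these constants by
choice functions in the full type structure over $\SetN$. The true sentences
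then form a world. We call such a world {\em standard}.

Each probability $\mu$ on sentences determines a unique Borel probability
$\mu^*$ on the space of complete consistent theories, with
$\mu^*\{T:\ph\in T\}=\mu(\ph)$ (cf.\ \cite[Proposition~31]{HLNU13}). Each
equation in Items 2 and 3 says that the theories containing $\exists x.\ph$
but none of the relevant instances form a null set. There are countably many
such equations. So $\mu$ is inductive iff $\mu^*$ is concentrated on the
Borel set of worlds. In particular, measurable mixtures of inductive
probabilities are inductive.

Henkin's construction \cite[Theorem~5501]{And02} gives each world $T$ a
countable model $M_T$ in which every element is denoted by a closed term.
We call the sets and functions of $M_T$ {\em internal}. The individuals of
$M_T$ are the ordinary natural numbers. Therefore its finite sets are
finite, its real numbers are real numbers, and it is right about the sum of
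an internal series.

%=====================================================================
\section{Trials and Chances}\label{sec:trials}

Fix an alphabet $\A$, a type $\tau$ of outcomes, and a countably infinite
set $I$. Let $\A^+$ be $\A$ with a new constant $c_i$ of type $\tau$ for
each $i\in I$. For finite $F\subseteq I$ write $c_F=(c_i)_{i\in F}$.

\begin{definition}[prior and extension]
A {\em prior} is an inductive probability $\xi$ for $\A$. An {\em extension}
of $\xi$ is an inductive probability $\mu$ for $\A^+$ that agrees with $\xi$
on the sentences of $\A$. The extension is
\begin{enumerate}\itemsep0mm
\item {\em tie-free} if $\mu(c_i=c_j)=0$ whenever $i\neq j$;
\item {\em exchangeable} if it is unchanged by every permutation of the
  $c_i$;
\item {\em $G$-invariant}, where $I=G$ is a group, if it is unchanged by the
  renaming $c_g\mapsto c_{hg}$ for each $h\in G$.
\end{enumerate}
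\end{definition}

We identify a world $T$ with the prior that is $1$ on $T$. When $T$ is
fixed, $\Omega$ denotes the domain of type $\tau$ in $M_T$. A sentence
$\ph(c_F)$ defines the internal set
$[\ph]=\{a\in\Omega^F:M_T\models\ph(a)\}$. A {\em coloring} is an internal
function from a finite power of $\Omega$ to $\SetN$. There are only
countably many colorings.

\begin{proposition}[extensions of a world]\label{prop:local}
The equation $\nu_F([\ph])=\mu(\ph(c_F))$ gives a one-to-one correspondence
between the extensions $\mu$ of a world $T$ and the families $(\nu_F)$ of
finitely additive probabilities on the internal subsets of the $\Omega^F$
that commute with projections and are {\em tight}:
\[
  \sum_{k\in\SetN}\nu_F(f=k)=1
  \quad\text{for every coloring $f$ of }\Omega^F.
\]
\end{proposition}

\begin{proof}
Let $\mu$ extend $T$. Every internal set has a name, so it is of the form
$[\ph]$. If $[\ph]=[\psi]$, then $\forall x_F.(\ph=\psi)$ is in $T$. Hence
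$\nu_F$ is well defined. It is finitely additive and commutes with
projections. Item 3 of Definition~\ref{def:ind}, applied to
$\exists n.((f\;c_F)=n)$, gives tightness.

Conversely, such a family defines a probability on sentences that is $1$ on
$T$. Given a formula $\ph(x_F,y)$, choice in $M_T$ provides an internal $g$
with
\[
  M_T\models\forall x_F.\big((\exists y.\ph(x_F,y))\to\ph(x_F,(g\;x_F))\big).
\]
Since $g$ has a name, the single closed term $(g\;c_F)$ attains the supremum
in Item 2. If $y$ has type $\Nat$, then $g$ is a coloring and tightness
gives Item 3.
\end{proof}

From now on we write $\mu(B)$ for $\nu_F(B)$. Tightness implies countable
additivity along every internal sequence of disjoint sets. The proof also
shows that $\mu$ remains inductive when some of the $c_i$ are removed.

\begin{proposition}[reduction to worlds]\label{prop:mix}
Every extension of a prior $\xi$ has the form $\mu=\int\mu_T\,d\xi^*(T)$,
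where $\mu_T$ extends $T$ for almost all $T$. The $\mu_T$ are unique up to
a null set. The extension $\mu$ is tie-free, exchangeable, or $G$-invariant
iff almost every $\mu_T$ is.

Conversely, suppose that almost every world $T$ has an extension satisfying
a given Borel condition on the pair of world and extension. Then $\xi$ has
an extension $\mu$ for which almost every pair $(T,\mu_T)$ satisfies it.
\end{proposition}

\begin{proof}
Disintegrate $\mu^*$ along the map that restricts a theory from $\A^+$ to
$\A$. The image of $\mu^*$ under this map is $\xi^*$. Almost every
conditional measure is concentrated on the worlds that contain $T$.
Tie-freeness consists of countably many null events. Each kind of invariance
consists of countably many equations. These pass to the $\mu_T$ by
uniqueness, because renaming the $c_i$ does not change the restriction to
$\A$.

For the converse, the Jankov--von Neumann theorem \cite[18.1]{Kec95} selects
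$\mu_T$ as a universally measurable function of $T$. Now integrate.
\end{proof}

Next we connect the probabilities inside sentences with those outside.

\begin{definition}[chance law]
A {\em chance law} for $\xi$ is a pair of closed terms $(\Sigma,P)$ of $\A$
such that $\xi$ is certain that $P$ is a countably additive probability on
the $\sigma$-algebra $\Sigma$ of sets of outcomes. An extension $\mu$
{\em obeys} $P$ if, for almost all $T$,
\[
  \mu_T(B)=P^F(B)
\]
for all finite $F$ and all internal $B\subseteq\Omega^F$ that are measurable
for the product measure $P^F$ in $M_T$.
\end{definition}

This is the Principal Principle \cite{Lew80} for independent trials, with
every sentence of $\A$ admissible. The term $P$ may contain unknown
parameters. For an arbitrary sentence $\ph(c_F)$, the definition places
$\mu_T(\ph)$ between the inner and the outer chance of $[\ph]$.

Let $\mathit{Pos}_\ph$ be the sentence of $\A$ which says that
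$\{x_F:\ph(x_F)\}$ has positive outer $P^F$-measure. If $\mu$ obeys $P$ and
$\xi(\mathit{Pos}_\ph)=0$, then $\mu(\ph)=0$. So the following is as much of
the Cournot condition of \cite{HLNU13} as one can ask for.

\begin{definition}[non-dogmatic extension]
An extension $\mu$ that obeys $P$ is {\em non-dogmatic} if $\mu(\ph)>0$
whenever $\xi(\mathit{Pos}_\ph)>0$.
\end{definition}

Our main example is the {\em fair-coin law} $\ell$ on the Borel sets of
$\Real$, under which the binary digits are independent and unbiased. Every
extension that obeys $\ell$ is tie-free.

%=====================================================================
\section{Amenable Symmetries}\label{sec:amenable}

In general a measure cannot be extended to all sets. But it can always be
extended to one more coloring. This suffices, because the colorings of a
world can be listed from outside. The first step is due to Bierlein
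\cite{Bie62}.

\begin{proposition}[measuring one more function]\label{prop:bierlein}
The following is provable in $\Gamma$. Let $(X,\Sigma,Q)$ be a probability
space and $f:X\to\SetN$. Then $Q$ has a countably additive extension $Q'$
for which $f$ is measurable and $Q'(f=0)$ is the outer $Q$-measure of
$\{f=0\}$.
\end{proposition}

\begin{proof}
Let $X_k=\{f=k\}$, and let $H_k\in\Sigma$ be a superset of $X_k$ of least
measure. The sets $D_k=H_k\setminus\bigcup_{j<k}H_j$ partition $X$. The sets
$\bigcup_k(B_k\cap X_k)$ with $B_k\in\Sigma$ form a $\sigma$-algebra. Put
\[
  Q'\Big(\bigcup_k(B_k\cap X_k)\Big)=\sum_kQ(B_k\cap D_k).
\]
If $B\in\Sigma$ is disjoint from $X_k$, then $Q(B\cap H_k)=0$. It follows
that $Q'$ is well defined and countably additive. Taking all $B_k=B$ gives
$Q'(B)=Q(B)$. Finally $Q'(X_0)=Q(H_0)$.
\end{proof}

\begin{theorem}[amenable symmetries can always be respected]
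\label{thm:amenable}
Let $G$ be a countably infinite amenable group, $\xi$ a prior, and $P$ a
chance law for $\xi$ on any type. Then $\xi$ has a $G$-invariant extension
that obeys $P$ and is non-dogmatic.
\end{theorem}

\begin{proof}
{\bf 1. The group $\SetZ$ and a single world.}
Fix a world $T$ in which $P$ is a probability, a number $N\geq1$, and an
internal $A\subseteq\Omega^N$. List all colorings of the sets $\Omega^r$,
$r\geq1$, as $f_0,f_1,\ldots$\,, where $\{f_0=0\}=A$. Put $N_m=2^mN$. The
{\em windows} in $\Omega^{N_m}$ of a coloring $f$ of $\Omega^r$ are the
functions $a\mapsto f(a_{i+1},\ldots,a_{i+r})$ for $0\leq i\leq N_m-r$.

Choose internal probability measures $Q_m$ on $\Omega^{N_m}$ as follows.
\begin{itemize}\itemsep0mm
\item $Q_0$ extends $P^N$, makes $f_0$ measurable, and gives $A$ its outer
  $P^N$-measure.
\item $Q_{m+1}$ extends $Q_m\otimes Q_m$ and makes all windows of
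  $f_0,\ldots,f_{m+1}$ measurable.
\end{itemize}
Each step uses Proposition~\ref{prop:bierlein} finitely often inside $M_T$.
The sequence $(Q_m)$ itself need not be internal. By induction, $Q_m$
extends $P^{N_m}$.

Every internal $B\subseteq\Omega^r$ is a color class of some $f_j$. For
$m\geq j$ with $N_m\geq r$ put
\[
  \nu^m(B)=\frac1{N_m}\sum_{i=0}^{N_m-r}
  Q_m\{a:(a_{i+1},\ldots,a_{i+r})\in B\}.
\]
In $\nu^{m+1}(B)$, the windows that lie within one of the two halves
contribute exactly $\nu^m(B)$. So $\nu^m(B)$ increases to a limit $\nu(B)$.
This limit is finitely additive. Since $\nu^m(\Omega^r)=1-(r-1)/N_m$, it has
total mass $1$.

Let $f$ be a coloring of $\Omega^r$. For all large $m$, countable additivity
of $Q_m$ in $M_T$ gives
\[
  \sum_k\nu(f=k)\;\geq\;\sum_k\nu^m(f=k)\;=\;1-\frac{r-1}{N_m}.
\]
So $\nu$ is tight. The sums for $\nu^m(B\times\Omega)$ and
$\nu^m(\Omega\times B)$ are obtained from the sum for $\nu^m(B)$ by dropping
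the last and the first term, respectively. Hence
\[
  \nu(B\times\Omega)=\nu(B)=\nu(\Omega\times B).
\]
Place $\nu$ on every finite interval of $\SetZ$, and project to its subsets.
By Proposition~\ref{prop:local} this gives a $\SetZ$-invariant extension
of $T$. If $B$ is $P^r$-measurable, then
$\nu^m(B)=(1-(r-1)/N_m)P^r(B)$, so the extension obeys $P$. Moreover
$\nu(A)\geq\nu^0(A)=Q_0(A)/N$.

{\bf 2. The group $\SetZ$ and any prior.}
Mix the extensions from Step 1 over the countably many pairs $(N,A)$, with
positive weights. The result $\mu_T$ is positive on every internal subset of
every $\Omega^N$ that has positive outer chance. By Fubini's theorem, adding
unused coordinates preserves positive outer chance. So $\mu_T(\ph)>0$
whenever $\mathit{Pos}_\ph\in T$. This property, invariance, and obedience
are Borel conditions on $(T,\mu_T)$. Proposition~\ref{prop:mix} now gives
the required extension $\mu$ of $\xi$.

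{\bf 3. Any amenable group.}
Take a free ergodic measure-preserving action of $G$ on a standard
probability space $Y$, for instance the free part of a Bernoulli shift. By
the Ornstein--Weiss theorem \cite{OW80}, after an invariant null set is
removed, there is a Borel automorphism $U$ of $Y$ with the same orbits
as $G$. The orbits are infinite, so $g^{-1}y=U^{\sigma_y(g)}y$ defines a
bijection $\sigma_y:G\to\SetZ$. It satisfies
\begin{equation}\label{eq:cocycle}
  \sigma_y(hg)=\sigma_{h^{-1}y}(g)+\sigma_y(h).
\end{equation}
With $\mu$ from Step 2, put
\[
  \mu^G(\ph(c_{g_1},\ldots,c_{g_r}))=
  \int_Y\mu(\ph(c_{\sigma_y(g_1)},\ldots,c_{\sigma_y(g_r)}))\,dy.
\]
For each $y$ the integrand is a non-dogmatic extension of $\xi$ that obeys
$P$, since these properties survive a renaming of the trials. So the same
holds for $\mu^G$. Finally $\mu^G$ is $G$-invariant, by \eqref{eq:cocycle},
the $\SetZ$-invariance of $\mu$, and the invariance of the measure on $Y$.
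\end{proof}

If the alphabet has a world, then it has a prior that is positive on every
sentence belonging to some world: mix countably many worlds, as in
\cite[Theorem~40]{HLNU13}. For such a prior we obtain Cournot's principle
together with its converse. The extension gives a sentence probability zero
iff every world gives it outer chance zero.

%=====================================================================
\section{Non-Amenable Symmetries}\label{sec:nonamenable}

We need two classical facts. The first is Reiter's criterion \cite{Pat88}.
A countable group $G$ is amenable iff there are probability distributions
$p_k$ on $G$ such that $\sum_g|p_k(h^{-1}g)-p_k(g)|\to0$ for every $h\in G$.

The second comes from the usual construction of an Aronszajn tree
\cite[Theorem~II.5.9]{Kun80}. Every set of cardinality at most $\aleph_1$
has a well-ordering $\prec$ and injections $e_x:\{y:y\prec x\}\to\SetN$ such
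that
\begin{equation}\label{eq:coherent}
  x\prec x'\quad\Longrightarrow\quad
  \{y\prec x: e_x(y)\neq e_{x'}(y)\}\text{ is finite}.
\end{equation}
The proof is a recursion along $\prec$, so it is available in $\Gamma$.

\begin{theorem}[non-amenable symmetries exclude $\aleph_1$]
\label{thm:nonamenable}
Let $G$ be a countable non-amenable group. If a prior $\xi$ has a tie-free
$G$-invariant extension, then $\xi$ gives probability zero to the sentence
``there are at most $\aleph_1$ objects of type $\tau$''.
\end{theorem}

\begin{proof}
Suppose that the sentence has positive probability. By
Proposition~\ref{prop:mix} it belongs to a world $T$ that has a tie-free
$G$-invariant extension $\mu$. Choose closed terms of $\A$ that denote, in
$M_T$, an ordering $\prec$ and a family $e$ as in \eqref{eq:coherent}.

Draw a world $T^+$ for $\A^+$ at random from $\mu^*$. Almost surely
$T^+\supseteq T$, and the $c_g$ denote distinct elements of $M_{T^+}$. In
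that model $\prec$ is a linear order, the $e_x$ are injections into the
ordinary natural numbers, and the sets in \eqref{eq:coherent} are really
finite. Pull this structure back along $g\mapsto c_g$. We get a random
linear order $\prec$ on $G$ and random injections
$e_h:\{g:g\prec h\}\to\SetN$ that satisfy \eqref{eq:coherent}. The chosen
terms contain no $c_g$, so the law of this structure is invariant under left
translation.

All elements of $G$ have the same probability of being $\prec$-least, and
$G$ is infinite. So almost surely there is no least element.

For $k\in\SetN$ and $h\in G$, let $r_k(h)$ be the $\prec$-least element of
the finite set
\[
  E_k(h)=\{h\}\cup\{g\prec h: e_h(g)\leq k\}.
\]
We claim that almost surely, for all $h$ and $h'$, we have $r_k(h)=r_k(h')$
for all large $k$. Say $h\prec h'$. Choose $g_0\prec h$ below the finitely
many points at which $e_h$ and $e_{h'}$ disagree. For $k\geq e_h(g_0)$, both
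$E_k(h)$ and $E_k(h')$ contain $g_0$, and they have the same elements
below $g_0$. So they have the same least element, as claimed.

Let $p_k$ be the distribution of $r_k(1)$. By invariance, $r_k(h)$ has the
distribution $g\mapsto p_k(h^{-1}g)$. Therefore
\[
  \sum_{g\in G}|p_k(h^{-1}g)-p_k(g)|
  \;\leq\;2\,\mu^*\big(r_k(h)\neq r_k(1)\big)\;\longrightarrow\;0 .
\]
By Reiter's criterion $G$ is amenable, a contradiction.
\end{proof}

\begin{corollary}[characterization of amenability]\label{cor:amenability}
For a countably infinite group $G$ and $\tau=\Real$, the following are
equivalent. Priors may be over any alphabet.
\begin{enumerate}\itemsep0mm
\item $G$ is amenable.
\item Every prior has a $G$-invariant extension that obeys $\ell$.
\item Some prior with $\xi(\mathrm{CH})>0$ has a tie-free $G$-invariant
  extension.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:amenable} shows that 1 implies 2, and
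Theorem~\ref{thm:nonamenable} that 3 implies 1. To see that 2 implies 3,
note that a standard world of G\"odel's constructible universe $L$ is a
world and contains CH.
\end{proof}

%=====================================================================
\section{Exchangeable Probabilities}\label{sec:exch}

From now on $I=\{1,2,\ldots\}$. Exchangeability forces every pattern of
positive probability to recur with one of its entries replaced. We show that
iterating this observation yields all the sentences that a tie-free
exchangeable agent must reject.

For a set $X$, let $X^{(n)}$ be the set of $n$-tuples without repetition. We
identify $X$ with $X^{(1)}$. Write $a[k{:=}b]$ for the tuple $a$ with its
$k$th entry replaced by $b$.

\begin{definition}[thin set]
The $k$th {\em duplicate} of $A\subseteq X^{(n)}$ is
\[
  A^{[k]}=\{(a,b)\in X^{(n+1)}: a\in A\text{ and }a[k{:=}b]\in A\}.
\]
For a countable ordinal $\beta$, the set $A$ is {\em $\beta$-thin} if it is
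a countable union of sets $B$, each of which is empty or has a duplicate
$B^{[k]}$ that is $\gamma$-thin for some $\gamma<\beta$. It is {\em thin} if
it is $\beta$-thin for some countable $\beta$. Let $\kappa_*$ be the least
cardinal that is not thin.
\end{definition}

Only the empty set is $0$-thin. The class of $\beta$-thin sets grows with
$\beta$. It is closed under subsets, countable unions, and permutations of
the coordinates. In particular, a set $X$ is thin iff $|X|<\kappa_*$.

Thinness is a version, for sets of tuples, of a rank introduced by Shelah
\cite[Definition~1.1]{She99}, and $\kappa_*$ plays the role of his cardinal
$\lambda_{\omega_1}(\aleph_0)$. The next bounds correspond to
\cite[1.7 and 1.8]{She99}. We prove them in the form we need.

\begin{proposition}[size of thin sets]\label{prop:bounds}
It is provable in $\Gamma$ that, for countable $\beta$, every set of size at
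most $\aleph_\beta$ is $(\beta+1)$-thin. Moreover, in ZFC,
$\aleph_{\omega_1}\leq\kappa_*\leq\beth_{\omega_1}$.
\end{proposition}

\begin{proof}
A {\em $k$-fiber} of $A\subseteq X^{(n)}$ is the set of possible $k$th
entries when the other entries are fixed. We show by induction on $\beta$
that $A$ is $(\beta+1)$-thin if, for some $k$, all its $k$-fibers have size
at most $\aleph_\beta$.

For $\beta=0$, inject each fiber into $\SetN$, and split $A$ according to
the number given to the $k$th entry. Each piece has an empty $k$th
duplicate.

For $\beta>0$, well-order each fiber so that every element has at most
$\aleph_\gamma$ predecessors for some $\gamma<\beta$. If $(a,b)\in A^{[k]}$,
then $a_k$ and $b$ are distinct elements of one fiber. Split $A^{[k]}$ into
countably many pieces, according to which of the two is larger and according
to the least such $\gamma$ for the larger one. In each piece, the fibers at
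the position of the smaller element have size at most $\aleph_\gamma$. By
induction each piece is $\beta$-thin. So $A^{[k]}$ is $\beta$-thin, and $A$
is $(\beta+1)$-thin. The case $n=1$ gives the first claim and the lower
bound.

For the upper bound, we show by induction that a $\beta$-thin set contains
no box $H_1\times\cdots\times H_n$ whose sides all have size at least
$\beth_{\omega\cdot(\beta+1)}$. Suppose that $A=\bigcup_jB_j$, as in the
definition, contains such a box. Put $\delta=\beth_{\omega\cdot\beta}$, and
choose injections $h_i:\beth_{n-1}(\delta)^+\to H_i$. Color
$\eta_1<\cdots<\eta_n$ by the least $j$ with
$(h_1(\eta_1),\ldots,h_n(\eta_n))\in B_j$. The Erd\H os--Rado theorem
$\beth_{n-1}(\delta)^+\to(\delta^+)^n_\delta$ \cite{Jec03} gives a
homogeneous set of size $\delta^+$. From $n$ consecutive blocks of it we get
a box with sides of size $\delta$ inside a single $B_j$.

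Some $B_j^{[k]}$ is $\gamma$-thin with $\gamma<\beta$. Splitting the $k$th
side in two gives a box in $B_j^{[k]}$ with sides of size
$\delta\geq\beth_{\omega\cdot(\gamma+1)}$. This contradicts the induction
hypothesis.
\end{proof}

A world may mistake an ill-founded ordering of $\SetN$ for an ordinal. We
call a countable ordinal of $M_T$ {\em genuine} if it really is
well-ordered. An internal set is {\em thin in $T$} if $M_T$ regards it as
$\beta$-thin for a genuine $\beta$.

The next construction will be used in two settings.
\begin{itemize}\itemsep0mm
\item[(V)] $X$ is any set, and thinness has its ordinary meaning. A
  countable list of functions $f_j:X^{(r_j)}\to\SetN$ is given.
\item[(M)] $X=\Omega$ for a world $T$, all sets are internal, and thin means
  thin in $T$. The list $f_0,f_1,\ldots$ contains all colorings.
\end{itemize}
It is a splitting construction of the kind used in \cite{She99,AFP16}.

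\begin{proposition}[splitting]\label{prop:split}
In either setting, suppose that $A\subseteq X^{(n)}$ is not thin. Put
$Z=\{1,\ldots,n\}\times\{0,1\}^\SetN$. For each $r$ and $z\in Z^{(r)}$ there
is a decreasing sequence of non-empty sets $A_m(z)\subseteq X^{(r)}$,
defined for all large $m$, with the following properties.
\begin{enumerate}\itemsep0mm
\item $A_m(z)$ depends only on the first components and the first $m$ digits
  of the $z_i$. Deleting or permuting entries of $z$ has the same effect on
  the tuples in $A_m(z)$.
\item Each $f_j$ of arity $r$ is constant on $A_m(z)$ for large $m$.
\item If $r=n$ and each $z_i$ has first component $i$, then $A_0(z)=A$.
\end{enumerate}
\end{proposition}

\begin{proof}
A duplicate of a non-thin set is non-thin, by definition. Also, a countable
union of thin sets is thin. In setting (M) this refers to an internal
sequence $(B_j)$ and needs an argument. Inside $M_T$, choose for each $j$
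the least $\beta_j$ for which $B_j$ is $\beta_j$-thin. Each $\beta_j$ embeds
into a genuine ordinal, so it is genuine. Hence the ordered sum
$\beta=\sum_j\beta_j$ is genuine, and the union is $\beta$-thin. It follows
that a function into $\SetN$ on a non-thin set, internal in setting (M), is
constant on a non-thin subset.

Let $J_m=\{1,\ldots,n\}\times\{0,1\}^m$. We construct non-thin sets $A_m$ of
injective maps $J_m\to X$, starting with $A_0=A$. Given $A_m$, duplicate
each of its coordinates once, one after another. Call the two copies of
coordinate $s$ by the names $s0$ and $s1$. The resulting set is not thin,
and it has this property:
\begin{equation}\label{eq:section}
  \text{choosing one of $a_{s0},a_{s1}$ for each $s\in J_m$ always gives a
  member of $A_m$.}
\end{equation}
Indeed, each duplication keeps all earlier choices available with either
copy of the coordinate being duplicated. Now pass to a non-thin subset
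$A_{m+1}$ on which $f_j(a_{s_1},\ldots,a_{s_{r_j}})$ is constant for each
$j\leq m$ and each tuple of distinct $s_i\in J_{m+1}$. Only finitely many
functions are involved.

Let $z_i|m\in J_m$ be the truncation of $z_i$. Once these truncations are
distinct, put
\[
  A_m(z)=\{(a_{z_1|m},\ldots,a_{z_r|m}):a\in A_m\}.
\]
These sets decrease by \eqref{eq:section}. Properties 1--3 hold by
construction.
\end{proof}

\begin{theorem}[characterization of exchangeable extensions]\label{thm:exch}
Let $T$ be a world.
\begin{enumerate}\itemsep0mm
\item Every tie-free exchangeable extension of $T$ vanishes on all sets that
  are thin in $T$.
\item If $\Omega$ is not thin in $T$, then $T$ has a tie-free exchangeable
  extension that is positive on every internal $A\subseteq\Omega^{(n)}$,
  $n\geq1$, that is not thin in $T$.
\end{enumerate}
Consequently, a prior has a tie-free exchangeable extension iff $\Omega$ is
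not thin in almost every one of its worlds.
\end{theorem}

\begin{proof}
{\bf 1.} Let $\mu$ be such an extension. We first show that
$\mu(B^{[k]})=0$ implies $\mu(B)=0$, for internal $B\subseteq\Omega^{(n)}$.
For $j>n$ let $\chi_j$ be the sentence
$(c_1,\ldots,c_n)[k{:=}c_j]\in B$. By exchangeability,
$\mu(\chi_j)=\mu(B)$. Since there are no ties, also
$\mu(\chi_j\wedge\chi_{j'})=\mu(B^{[k]})=0$ for $j\neq j'$. Infinitely many
almost disjoint events of equal probability are null, so $\mu(B)=0$.

Now use induction on the true order type of the genuine ordinal $\beta$. If
$M_T$ regards $A$ as $\beta$-thin, then $A$ is the union of an internal
sequence $(B_j)$ as in the definition. By the induction hypothesis and the
previous paragraph, each $B_j$ is null. By tightness, $A$ is null.

{\bf 2.} Fix a non-thin $A\subseteq\Omega^{(n)}$, and apply
Proposition~\ref{prop:split} in setting (M). Let $z=(z_1,z_2,\ldots)$ be a
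sequence of distinct points of $Z$. For internal $B\subseteq\Omega^r$, put
$\mu_z(B)=1$ if $A_m(z_1,\ldots,z_r)\subseteq B$ for large $m$, and
$\mu_z(B)=0$ otherwise.

Every coloring, including every indicator function, is eventually constant
on these non-empty decreasing sets. So $\mu_z$ is finitely additive and
tight. It commutes with projections by Property 1. Thus $\mu_z$ is an
extension of $T$, and it is tie-free.

By Property 1, $\mu_z(B)$ is a Borel function of $z$, and permuting $z$
permutes the trials. Let the $z_i$ be independent and uniform on $Z$. They
are almost surely distinct, and the average of $\mu_z$ is a tie-free
exchangeable extension. By Property 3 it gives $A$ probability at least
$n^{-n}$. Finally, mix over the countably many non-thin sets $A$.

The last claim follows from Proposition~\ref{prop:mix}.
\end{proof}

Say that a prior is {\em right about countable well-orderings} if almost all
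of its worlds have only genuine countable ordinals.

\begin{corollary}[the continuum must be large]\label{cor:size}
Let $\tau=\Real$, and let $\xi$ have a tie-free exchangeable extension. Then
$\xi(\cont>\aleph_\beta)=1$ for every computable well-ordering $\beta$. If
$\xi$ is right about countable well-orderings, then
$\xi(\cont\geq\aleph_{\omega_1})=1$.
\end{corollary}

\begin{proof}
If $M_T$ satisfies $\cont\leq\aleph_\beta$ for a genuine $\beta$, then
$\Omega$ is thin in $T$ by Proposition~\ref{prop:bounds}. By
Theorem~\ref{thm:exch} such worlds form a null set. A computable
well-ordering has the same meaning in all worlds, and it is genuine in each.
\end{proof}

%=====================================================================
\section{Existence of Exchangeable Probabilities}\label{sec:exist}

The construction in Theorem~\ref{thm:exch} gives no control over the law of
the outcomes. We now prescribe that law. For fair coins it is enough to
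prescribe the distribution of the digits.

\begin{proposition}[fair digits suffice]\label{prop:digits}
Let $\tau=\Real$, and let $\mu$ be an exchangeable extension of $\xi$. If
the sentences $(c_i\;\underline k)$ are independent and have probability
$\frac12$ under $\mu$, then $\mu$ obeys $\ell$.
\end{proposition}

\begin{proof}
Let $C$ be a cylinder, that is, a condition on finitely many digits of
$c_1,\ldots,c_r$. Let $C_j$ be its copy on the $j$th block of $r$ trials,
and let $\psi$ be a sentence of $\A$. By exchangeability,
$\mu(\psi\wedge C_j)$ does not depend on $j$. The $C_j$ are independent, so
averaging over $j$ and using the law of large numbers gives
$\mu(\psi\wedge C)=\xi(\psi)\,\ell^r(C)$. Hence, for almost all $T$, we have
$\mu_T(C)=\ell^r(C)$ for all cylinders $C$.

Fix such a $T$. An internal open set is the union of an internal sequence of
disjoint cylinders. By tightness, $\mu_T$ and $\ell^r$ agree on it. Outer
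regularity of $\ell^r$ in $M_T$ gives $\mu_T(B)\leq\ell^r(B)$ for every
internal Borel set $B$. Applying this also to the complement gives equality.
\end{proof}

Let $\A_0$ contain $\underline0$, $S$, the constants $\eps_\alpha$, and a
constant $\theta$ of type $\Real$. The last one codes any countable
collection of unknown real parameters.

\begin{theorem}[the bound $\aleph_{\omega_1}$ is attained]\label{thm:exist}
For every Borel probability $\pi$ on $\{0,1\}^\SetN$ there is a prior $\xi$
for $\A_0$ with the following properties.
\begin{enumerate}\itemsep0mm
\item The digits of $\theta$ have distribution $\pi$.
\item $\xi(\cont=\aleph_{\omega_1})=1$.
\item Every chance law for $\xi$ on the Borel sets of $\Real$ is obeyed by
  some exchangeable extension of $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct $\xi$ together with an exchangeable extension $\mu$ that has
independent fair digits. These properties, Items 1 and 2, and certainty that
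the $\eps_\alpha$ are choice functions, are all arithmetical in $\mu$ and a
real $w$ that codes $\pi$. So we may carry out Steps 1 and 2 in $L[w]$,
where the generalized continuum hypothesis holds. There
$\kappa=\aleph_{\omega_1}$ equals $\beth_{\omega_1}$. Hence
$\kappa^{\aleph_0}=\kappa$, and $\kappa$ is not thin by
Proposition~\ref{prop:bounds}.

{\bf 1. The prior.}
Let $\mathbb B$ be the measure algebra of $\pi\times\ell^\kappa$, with
measure $\mathfrak m$. Let $\dot\theta$ and $\dot r_\eta$, $\eta<\kappa$, be
the names of the coordinates. Forcing with $\mathbb B$ preserves cardinals
and makes $\cont=\kappa$ \cite{Jec03}. In the Boolean-valued extension, take
the full type structure over $\SetN$. Interpret $\theta$ by $\dot\theta$,
and the $\eps_\alpha$ by fixed names for choice functions. For a formula
$\ph(x_1,\ldots,x_r)$ with real variables and $\eta\in\kappa^{(r)}$, put
\[
  p_\ph(\eta)=\mathfrak m\,
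  \bv{\ph(\dot r_{\eta_1},\ldots,\dot r_{\eta_r})}.
\]
For fixed $\eta$, this is an inductive probability for $\A_0$ enlarged by
$c_1,\ldots,c_r$. Item 2 of Definition~\ref{def:ind} holds because the
sentences
\begin{equation}\label{eq:eps}
  (\exists y.\ph)\to\ph\{y/(\eps\;\lambda y.\ph)\}
\end{equation}
have probability one. Item 3 holds because $\mathfrak m$ is countably
additive and forcing adds no natural numbers. The digits of the $c_i$ are
independent and fair. The case $r=0$ defines a prior $\xi$ that satisfies
Items 1 and 2 of the theorem.

{\bf 2. Making the trials exchangeable.}
The value $p_\ph(\eta)$ depends on $\eta$, since the names for the choice
functions are not symmetric. Consider the following countably many functions
of $\eta$.
\begin{itemize}\itemsep0mm
\item[(a)] For each $\ph$ and $l\in\SetN$, the number
  $\lfloor2^lp_\ph(\eta)\rfloor$.
\item[(b)] For each $\exists n.\ph$ with $n$ of type $\Nat$ and each
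  $l\in\SetN$, the least $K$ such that
  \[
    p_{\exists n.\ph}(\eta)\;\leq\;
    p_{\bigvee_{k\leq K}\ph\{n/\underline k\}}(\eta)+2^{-l}.
  \]
\end{itemize}
Apply Proposition~\ref{prop:split} in setting (V) to this list, with
$A=X=\kappa$. Let $z$ be a sequence of distinct points of $Z$. By (a), the
values of $p_\ph$ on $A_m(z_1,\ldots,z_r)$ converge to a single number as
$m\to\infty$. Call it $\mu_z(\ph(c_1,\ldots,c_r))$. By Property 1, unused
variables do not affect this number.

Linear equations and non-strict inequalities among finitely many $p_\ph$
pass to the limit. So $\mu_z$ is a probability on sentences that agrees with
$\xi$, has independent fair digits, and is certain of the
sentences~\eqref{eq:eps}. In particular it is Gaifman. By (b), for each
$\exists n.\ph$ and $l$, a single $K$ works throughout
$A_m(z_1,\ldots,z_r)$ for large $m$. This $K$ also works for $\mu_z$. Hence
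$\mu_z$ is inductive.

Average $\mu_z$ over independent uniform $z_i$, as in
Theorem~\ref{thm:exch}. The result is an exchangeable extension $\mu$ of
$\xi$ with independent fair digits.

{\bf 3. The chance law.}
By Proposition~\ref{prop:digits}, $\mu$ obeys $\ell$. Let $P$ be any Borel
chance law for $\xi$. It is provable in $\Gamma$ that every Borel
probability on $\Real$ is the image of $\ell$ under a Borel map. Using
$\eps$, we obtain a closed term $q$ that denotes such a map for $P$ in
almost every world. Put
\[
  \mu'(\ph(c_1,\ldots,c_r))=\mu(\ph((q\;c_1),\ldots,(q\;c_r))).
\]
The image of a tight family under an internal map is tight. So $\mu'$ is an
extension of $\xi$, and it is exchangeable. For almost all $T$ and every
internal Borel set $B\subseteq\Omega^r$,
\[
  \mu'_T(B)=\mu_T\big((q\times\cdots\times q)^{-1}B\big)
  =\ell^r\big((q\times\cdots\times q)^{-1}B\big)=P^r(B).\qedhere
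\]
\end{proof}

We can now treat an agent who knows all mathematical truths of its language.

\begin{corollary}[independence from ZFC]\label{cor:indep}
Let $\tau=\Real$.
\begin{enumerate}\itemsep0mm
\item A standard world has a tie-free exchangeable extension iff
  $\cont\geq\kappa_*$.
\item If ZFC is consistent, then it neither proves nor refutes that some
  standard world has an exchangeable extension that obeys $\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
{\bf 1.} All sentences of a standard world $T$ are true. So the countable
ordinals of $M_T$ are genuine, and $\Omega$ is thin in $T$ iff the set of
all reals is thin. Apply Theorem~\ref{thm:exch}.

{\bf 2.} By Part 1 the statement fails under CH. For the other direction,
take $\mathbb B$, $\xi$, and $\mu$ from the last proof, in $L$ and with
$\pi=\ell$. There are a Borel set $W$ with $\xi^*(W)=1$ and a Borel map
$T\mapsto\mu_T$ such that each $T\in W$ is a world and $\mu_T$ is an
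exchangeable extension of it that obeys $\ell$. This is a $\Pi^1_1$
statement about the Borel codes, so it remains true after forcing
with $\mathbb B$.

Let $\dot T$ name the standard world of the forcing extension given by our
interpretation of the constants. The equation
$\mathfrak m\bv{\dot T\in D}=\xi^*(D)$ holds for clopen $D$ by the
definition of $\xi$. Hence it holds for all Borel sets $D$ coded in $L$. So
$\dot T\in W$ is forced, and the statement holds in the forcing extension.
\end{proof}

Prescribing the fair-coin law has consequences beyond the size of the
continuum.

\begin{corollary}[Freiling's axiom for null sets]\label{cor:freiling}
Suppose that $\xi$ has an exchangeable extension that obeys $\ell$. Then
$\xi$ is certain that, for every assignment of null sets $N_x$ to reals $x$,
there are $x,y$ with $y\notin N_x$ and $x\notin N_y$. In particular $\xi$
gives Martin's axiom probability zero.
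\end{corollary}

\begin{proof}
It suffices to treat a world $T$ with such an extension $\mu$. Let
$x\mapsto N_x$ be internal. We may take each $N_x$ to be Borel. Regard $\mu$
as an exchangeable extension, by $c_2,c_3,\ldots$\,, of its restriction to
$\A\cup\{c_1\}$. That restriction is inductive, so
Proposition~\ref{prop:digits} gives $\mu(c_2\in N_{c_1})=0$. By symmetry
$\mu(c_1\in N_{c_2})=0$. So the internal set of suitable pairs has
probability one and is not empty.

Under Martin's axiom, all sets of fewer than $\cont$ reals are null. The
sets $N_x=\{y:y\preceq x\}$, for a well-ordering of the reals of least type,
are then a counterexample.
\end{proof}

%=====================================================================
\section{User Manual}\label{sec:manual}

\paradot{Time series}
Suppose that an agent has a prior and describes its observations by a term
$P$ with unknown parameters. Theorem~\ref{thm:amenable} supplies beliefs
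about all sentences that follow $P$ and do not depend on the origin of time.
None of the agent's earlier beliefs has to change. Keeping a single trial,
of a suitable type, covers any probabilistic model written inside the logic.
Evidence can then be added by the minimum relative entropy rule of
\cite[Definition~55]{HLNU13}. Where it is defined, that rule forms a finite
mixture of conditional probabilities, so the result is again inductive.

\paradot{Weighing ravens}
Let $c_i$ be the exact weight of the $i$th raven, and suppose that the agent
accepts CH and rules out ties. In a world $T$ it can name $\prec$ and $e$ as
in Section~\ref{sec:nonamenable}. For $y\prec x$ put $d(x,y)=d(y,x)=e_x(y)$.
Among $N$ distinct reals, at most $mN$ unordered pairs have $d<m$. If the
first $N$ ravens are exchangeable, it follows that
\[
  \mu_T\big(d(c_1,c_2)<\underline m\big)\;\leq\;\frac{2m}{N-1}.
\]
With infinitely many exchangeable ravens, the agent would be certain of
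every numerical instance of $\forall k.\,d(c_1,c_2)\neq k$ while knowing
this hypothesis to be false. This is the simplest case of
Theorem~\ref{thm:exch}.

\paradot{Dependent trials}
Theorem~\ref{thm:amenable} does not extend to all stationary processes.
Suppose that an agent is certain that each $c_{n+1}$ arises from $c_n$ by a
fixed irrational rotation of the circle. In each world it can name a set $V$
that meets every orbit exactly once. The sentences $c_n\in V$, $n\in\SetZ$,
exclude one another, and by tightness their probabilities sum to one. So
these probabilities cannot all be equal.

%=====================================================================
\section{Discussion}\label{sec:disc}

\paradot{Probabilities inside and outside sentences}
First-order logics that combine statistical probabilities with degrees of
belief were studied by Halpern \cite{Hal90}. For higher-order logic the
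combination was proposed in \cite{HLNU13}. Theorem~\ref{thm:amenable}
provides it, in the presence of choice, for all sentences about the trials.
The step from one measure to the next is Bierlein's, and the passage from
$\SetZ$ to amenable groups is a standard use of \cite{OW80}.

\paradot{Symmetric probabilities}
Gaifman \cite{Gai64} asked which first-order theories have symmetric
probabilities with distinct individuals. Ackerman, Freer, and Patel
\cite{AFP16,AFP17} answered this, also for countable infinitary theories, in
terms of trivial definable closure. The proof of Theorem~\ref{thm:exch}
combines their ideas of duplication and sampling with Shelah's rank
\cite{She99}. In our setting the condition becomes one on the cardinality
that the prior ascribes to the space of outcomes. Their criterion concerns
the full permutation group and does not prescribe a law.
Theorems~\ref{thm:amenable}, \ref{thm:nonamenable}, and~\ref{thm:exist} go
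beyond it in these respects. We know of no earlier form of the
characterization of amenability in Corollary~\ref{cor:amenability}.

\paradot{Probability and the continuum hypothesis}
Freiling \cite{Fre86}, building on Sierpi\'nski, argued against CH from the
symmetry between two random darts. He proposed statements like the one in
Corollary~\ref{cor:freiling} as axioms. Hoek \cite{Hoe21} argues against CH
from the premise that every set of outcomes has a countably additive chance,
which has large cardinal strength. Our hypotheses concern only degrees of
belief in countably many sentences. They do not require all sets to have
chances, and ZFC proves that they can be satisfied.

The use of many random reals to obtain symmetry for non-measurable functions
appears in Friedman's consistent Fubini theorem \cite{Fri80}. A different
learning problem was tied to the size of the continuum in \cite{BHM19},
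with threshold $\aleph_\omega$.

\paradot{The role of the assumptions}
The negative results need tie-freeness. Sampling with replacement from the
closed terms of type $\tau$ gives an exchangeable extension of every prior.
They also need the Gaifman condition at higher types, the distinctive
requirement of \cite{HLNU13}. To see this, add countably many random reals
to $L$ and use them as the trials, with no constants for choice functions.
The measure of Boolean truth values is then tie-free, exchangeable, and
certain of CH, and it satisfies Items 1 and 3 of Definition~\ref{def:ind}.
Finally, we have assumed choice throughout. For the conflict between choice
and axioms of randomness, see \cite{vL92}.

\paradot{Conclusion}
For independent trials indexed by an infinite amenable group, chances and
beliefs can always be joined symmetrically. For non-amenable groups and for
exchangeability, tie-free real outcomes commit the agent to a continuum
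larger than $\aleph_1$.

Two questions remain open. We do not know whether a prior that is certain of
$\cont=\aleph_2$ can have a tie-free invariant extension with real outcomes
for some non-amenable group. And our characterization of exchangeability
leaves the law free. For a prescribed law such as $\ell$ we have necessary
conditions and an existence theorem, but no characterization. Our results
also concern existence only: an inductive probability decides true
first-order arithmetic, so it is not arithmetically definable
(cf.\ \cite{MLS26}).

%=====================================================================
\appendix
\section{List of Notation}

\begin{tabbing}
\hspace{2.6cm}\=\kill
$\Gamma$ \> Peano axioms and choice at all types\\
$\A,\ \A^+$ \> alphabet without and with the trial constants $c_i$\\
$T,\ M_T$ \> a world and its term model\\
$\tau,\ \Omega$ \> the type of outcomes and its domain in $M_T$\\
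$\xi,\ \mu,\ \mu_T$ \> prior, extension, and extension conditional on $T$\\
$\xi^*,\ \mu^*$ \> the corresponding measures on worlds\\
$[\ph]$ \> the internal set defined by $\ph$\\
$P,\ \ell$ \> a chance law and the fair-coin law\\
$X^{(n)},\ A^{[k]}$ \> tuples without repetition, and the $k$th duplicate of $A$\\
$\kappa_*$ \> the least cardinal that is not thin
\end{tabbing}

\end{document}
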